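\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smallpar}[1]{\medskip\noindent\textbf{#1.}\hspace{1ex}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Sharp Gaussian Bounds for Separated Clusters\\ and the Embedding of Hierarchical Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Autoencoders with Gaussian mixture priors have been observed to arrange clusters hierarchically in Euclidean space, and translating each cluster along its mean improves the resulting dendrogram. We study the extremal problem behind these observations: how much Gaussian mass can $k$ sets carry if they must keep prescribed distances from one another? For two sets, the answer is the inequality of Borell and Sudakov--Tsirelson. We give the exact dimension-free answer for every $k$, whenever the prescribed distances are those of $k$ points in Euclidean space. The optimal sets are the cells of a linear classifier, each translated by its own weight vector. They are the only optimal sets when the points are affinely independent, as they are for every ultrametric. We apply this to an idealized autoencoder with unrestricted code distributions, a Lipschitz decoder that reconstructs cluster prototypes exactly, and a Lipschitz bound on the prior means. If the prototype distances are ultrametric and the latent dimension is at least $k-1$, then every minimizer of the KL term reproduces the hierarchy exactly, including its merge heights.
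\end{abstract}

\section{Introduction}

A common way to cluster data hierarchically is to learn an embedding and then run a linkage algorithm on the embedded points. Guarantees for the second step assume that the clusters are well separated at every level of the hierarchy~\cite{GRS}. Much less is known about the first step. It is not clear why an unsupervised objective should place the clusters in this way, or whether Euclidean space is a suitable target, given the advantages of hyperbolic space for representing trees~\cite{NK}.

Zhao, Hao, and Rashtchian~\cite{ZHR} found experimentally that Variational Deep Embedding (VaDE)~\cite{VaDE}, an autoencoder with a flat Gaussian mixture prior, produces Euclidean embeddings with hierarchical structure. They improved the dendrograms by a \emph{rescaling} step, which translates each code by a multiple of the mean of its mixture component. Their theorems assume that the embedded points follow a planted hierarchical model. This leaves open why the embedding should be hierarchical, and whether rescaling is the right way to create separation.

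We approach both questions through a tension in the autoencoder objective. A Lipschitz decoder forces the codes of distant clusters to be far apart, while the prior rewards codes that occupy a lot of Gaussian mass. We are thus led to ask how large the Gaussian measures of sets $A_1,\dots,A_k$ can be if $A_i$ and $A_j$ must be at distance at least $D_{ij}$. For $k=2$, the optimal sets are opposite half-spaces, and this is the sharp form of Gaussian concentration~\cite{Borell,ST}. To our knowledge, the answer was not known for $k\ge3$, even with equal distances.

Our main theorem gives the sharp dimension-free bound whenever $D_{ij}=|v_i-v_j|$ for points $v_i$ in a Euclidean space. To build the optimal sets, partition space by the most likely component of a spherical Gaussian mixture with means $v_i$ and suitable weights, and then translate the $i$-th cell by $v_i$. This is the rescaling operation of~\cite{ZHR}, up to the choice of weights. If the $v_i$ are affinely independent, there are no other optimizers.

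As an application, we determine the optimal embeddings for an idealized autoencoder, in which the code distributions are unrestricted, the decoder is Lipschitz and reconstructs cluster prototypes exactly, and the prior means obey a Lipschitz bound. Suppose that the prototype distances encode a hierarchy and that the latent dimension is at least $k-1$. Then in every minimizer of the KL term, the latent clusters are convex polyhedra whose pairwise distances equal the merge heights. As a second application, we find the best possible precision of a balanced Lipschitz generator with $k$ equidistant point modes, for every Lipschitz constant and every latent dimension at least $k-1$.

\subsection{Related Work}

Our extremal problem is that of computing Gromov's separation distance~\cite{Gromov} for Gaussian space, with unequal distances allowed. General bounds for several sets follow from higher eigenvalues~\cite{GH} and from Maurey's use of the Pr\'ekopa--Leindler inequality~\cite{Maurey}. They do not identify the optimum.

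The closest sharp results concern perimeter, which describes the limit of vanishing gaps. Milman and Neeman~\cite{MN} proved that simplicial partitions minimize Gaussian perimeter; see also Heilman~\cite{Heilman}. Recent preprints treat spheres, Euclidean space, and lower curvature bounds~\cite{Sullivan,LG}. Another shows that Brenier rearrangement does not increase Gaussian nuclear-norm variation~\cite{Synthetic}, which for a partition is perimeter weighted by Euclidean distances. With two sets, one passes from perimeter to finite distance by growing neighborhoods. With three or more, this step is lossy, because neighborhoods of the optimal cells have rounded corners. We work directly at finite distance and use none of these theorems.

We do borrow several ideas. The comparison with a model through second derivatives, and the displacement of each interface at constant normal speed, come from~\cite{MN,Heilman}. We use the Ornstein--Uhlenbeck semigroup in the spirit of Bakry and Ledoux~\cite{BL}, transport rays as in needle decompositions~\cite{Klartag}, and the sign of mixed derivatives as in Slepian's lemma~\cite{Slepian}. The variational formula for our bound is similar to the one for moment measures~\cite{CK}.

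For generative models, Tanielian et al.~\cite{Tanielian} bounded the precision of Lipschitz generators using Gaussian isoperimetry. Issenhuth et al.~\cite{Issenhuth} used~\cite{MN} to show that simplicial generators are nearly optimal when the Lipschitz constant is large, and they left uniqueness open. Kivva et al.~\cite{Kivva} identify mixture priors with piecewise affine decoders up to an affine map, which need not preserve a hierarchy. Kalinin~\cite{Kalinin} studies autoencoders on prototype data with Gaussian code distributions.

\section{Latent Models and Objectives}
\label{sec:models}

We write $\gamma$ for the standard Gaussian measure in any dimension, and also for its density. A \emph{configuration} $v=(v_1,\dots,v_k)$ consists of distinct points in a Euclidean space, and $D_{ij}:=|v_i-v_j|$. A \emph{copy} of $v$ is a configuration with the same distances. \emph{Weights} $w_1,\dots,w_k$ are positive and sum to one.

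\smallpar{Planted Hierarchies}
A \emph{hierarchy} is a rooted tree with leaves $1,\dots,k$, whose nodes have heights that vanish at the leaves and increase strictly toward the root. A configuration \emph{encodes} the hierarchy if $D_{ij}$ is the height of the least common ancestor of $i$ and $j$. Such a configuration always exists. Assign orthogonal vectors to the edges, giving squared length $(t^2-s^2)/2$ to an edge between heights $s<t$, and let $v_i$ be their sum along the path from the root to $i$. Each leaf has its own edge, so these points, and hence all their copies, are affinely independent.

\smallpar{Separated Families}
Borel sets $A_1,\dots,A_k\subseteq\R^N$ are \emph{$v$-separated} if $|x-x'|\ge D_{ij}$ for all $x\in A_i$ and $x'\in A_j$. The dimension $N$ is unrelated to that of $v$. Write $\gamma(A)$ for the vector $(\gamma(A_i))_i$. We measure the size of a family by $\sH(w,\gamma(A))$, where
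\[
\sH(w,p):=\sum_i w_i\log\frac{w_i}{p_i}.
\]
Larger sets give smaller values. If $\gamma(A_i)=tw_i$ for all $i$, then $t$ is the total mass and $\sH=\log(1/t)$.

\subsection{The Embedding Objective}

We represent $k$ clusters by prototypes $v_1,\dots,v_k$ with weights $w$, in units where the decoder has Lipschitz constant one. Fix $\tau\in[0,1)$. An \emph{embedding} in $\R^N$ consists of
\begin{enumerate}
\item a code distribution $q_i$ on $\R^N$ for each cluster;
\item a $1$-Lipschitz decoder $f$ with $f(z)=v_i$ for $q_i$-almost every $z$;
\item prior means $\mu_i\in\R^N$ with $|\mu_i-\mu_j|\le\tau D_{ij}$.
\end{enumerate}
Its \emph{rate} is
\[
R:=\sum_i w_i\,D_{\mathrm{KL}}\big(q_i\,\|\,\mathcal N(\mu_i,I)\big).
\]
For $\tau=0$, this is the KL term of a variational autoencoder~\cite{KW}. For $\tau>0$, it is the KL term of VaDE with unit variances and hard assignments, up to a constant. Some bound on the means is needed, since otherwise the rate tends to zero as they move apart in any arrangement. The constraints alone do not force a hierarchy. For instance, they allow equal means and codes placed far apart on a line in any order.

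\section{Embedding by Rescaling}
\label{sec:rescaling}

Given a configuration $v$ and offsets $b\in\R^k$, define
\[
\phi_b(y):=\max_i\big(\ip{y}{v_i}-b_i\big),\qquad
C_i(b):=\{y:\phi_b(y)=\ip{y}{v_i}-b_i\}.
\]
The cells $C_i(b)$ are the decision regions of a mixture of the Gaussians $\mathcal N(v_i,I)$ with suitable weights. The \emph{rescaled cells} are
\[
M_i(b):=v_i+C_i(b).
\]
They are $v$-separated. Indeed, $y\in C_i$ and $y'\in C_j$ satisfy $\ip{y-y'}{v_i-v_j}\ge0$, which gives $|(y+v_i)-(y'+v_j)|\ge D_{ij}$.

To compute their measures, let $\Lambda(b):=\log\int e^{-\phi_b}\,d\gamma$, and let $\rho_b:=e^{-\phi_b-\Lambda(b)}\gamma$ be the associated probability density. Expanding the square gives
\begin{equation}\label{eq:density}
\gamma(y+v_i)=e^{\Lambda(b)-b_i-|v_i|^2/2}\,\rho_b(y)\qquad\text{for }y\in C_i(b).
\end{equation}
We say that $b$ is \emph{fitted} to $w$ if $\rho_b(C_i(b))=w_i$ for all $i$. Lemma~\ref{lem:basic} shows that fitted offsets exist, and that for them $\sH(w,\gamma(M(b)))$ equals
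\begin{equation}\label{eq:E}
\cE(w,v):=\frac12\sum_i w_i|v_i|^2+\min_{b\in\R^k}\big(\ip{w}{b}-\Lambda(b)\big).
\end{equation}
This is a convex minimization in $k$ variables. Its value $\cE$ depends only on $w$ and the distances $D_{ij}$.

\section{Theoretical Analysis}
\label{sec:theory}

Our main result states that no separated family, in any dimension, improves on the rescaled cells. All proofs are in Appendix~\ref{app:proofs}.

\begin{Theorem}\label{thm:main}
Let $v$ be a configuration of $k$ points in a Euclidean space, and let $w$ be weights. For every $N$ and every $v$-separated family $A_1,\dots,A_k\subseteq\R^N$,
\begin{equation}\label{eq:main}
\sum_i w_i\log\frac{w_i}{\gamma(A_i)}\ \ge\ \cE(w,v).
\end{equation}
Equality holds for the rescaled cells of any copy of $v$ in $\R^N$, with offsets fitted to $w$. If $v$ is affinely independent, these are the only cases of equality, up to null sets.
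\end{Theorem}

The theorem also gives a comparison of the sets one by one.

\begin{Corollary}\label{cor:sets}
For every $v$-separated family of sets of positive measure, there are $b\in\R^k$ and $t\ge1$ such that $\gamma(M_i(b))=t\,\gamma(A_i)$ for all $i$.
\end{Corollary}

Next, we solve the embedding problem of Section~\ref{sec:models}.

\begin{Theorem}\label{thm:embed}
Every embedding has rate
\[
R\ \ge\ \cE\big(w,(1-\tau)v\big)+\sum_i w_i\log\frac1{w_i}.
\]
If $\R^N$ contains a copy $u$ of $v$, the bound is attained as follows. Let $C_i$ and $\rho$ be the cells and density of $(1-\tau)u$, with offsets fitted to $w$. Set $\mu_i=\tau u_i$, and let $q_i$ be the law of $Y+u_i$, where $Y\sim\rho$ is conditioned on $C_i$. If $v$ is affinely independent, then the means and code distributions of every embedding attaining the bound have this form, up to a translation of $\R^N$.
\end{Theorem}

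For $\tau>0$, an optimal code is therefore $Y+\tau^{-1}\mu_{c(Y)}$, where $c(Y)$ is the most likely component of $Y$ under a spherical mixture with means $\mu_i$ and suitable weights. For hierarchical prototypes, we obtain the following result.

\begin{Corollary}\label{cor:tree}
Suppose that $v$ encodes a hierarchy and $N\ge k-1$. In every embedding of minimum rate, the supports of $q_i$ and $q_j$ are at distance exactly $D_{ij}$, and $|\mu_i-\mu_j|=\tau D_{ij}$, for all $i\ne j$.

Suppose also that $\tau>0$. Take any finite sample with codes from every cluster, and translate those of cluster $i$ by $s\mu_i$. For all large $s$, single, average, and complete linkage recover every cluster of the hierarchy.
\end{Corollary}

Finally, the \emph{precision} of a generator $f$ is the probability that $f(Z)$ lies in one of the modes of the data, for $Z\sim\gamma$. Let $Y_1,\dots,Y_k$ be independent standard normal variables.

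\begin{Corollary}\label{cor:precision}
Let the modes be $k$ closed sets at pairwise distance at least $\ell D$, where $\ell,D>0$. An $\ell$-Lipschitz generator that gives all modes the same probability has precision at most
\begin{equation}\label{eq:precision}
e^{-D^2/4}\ \E\exp\Big(-\frac{D}{\sqrt2}\max_{i\le k}Y_i\Big).
\end{equation}
This is attained if the modes are points at pairwise distance $\ell D$ and the latent dimension is at least $k-1$.
\end{Corollary}

\subsection{Intuition and Optimality}

The proof considers a worst violation of~\eqref{eq:main}, where the sets, the weights, and the configuration may all vary. Varying the configuration shows that the faces of such a family are lighter than those of the rescaled cells. We then move the two opposite faces of $A_i$ and $A_j$ together, by the amount that a translation would move them in the rescaled cells. This preserves separation.

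The difficulty lies at the corners. Suppose that a point of $A_i$ is at distance $D_{ij}$ from a point of $A_j$, and at distance $D_{il}$ from a point of $A_l$. Those two points are at least $D_{jl}$ apart. By the law of cosines, the corner is at least as sharp as the corresponding corner of $M_i$. Sharper corners gain more mass, to second order, when their faces move. Averaged over directions, this produces a worse violation, which is a contradiction. We carry out the argument for a smoothed problem, so no regularity theory is needed.

For fixed $D$ and $k\to\infty$, concentration of the maximum shows that~\eqref{eq:precision} is $\exp(-(1+o(1))D\sqrt{\log k})$. Applying the classical inequality to one set at a time gives only the exponent $D\sqrt{(\log k)/2}$~\cite{Tanielian}. Thus the interaction between the sets changes even the leading constant in the exponent. The dimension $k-1$ is also necessary for attaining the rate bound on a hierarchy, since by Theorem~\ref{thm:embed} the latent space must then contain $k$ affinely independent points.

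\section{Conclusion}

We determined how much Gaussian mass separated sets can carry, for all Euclidean distance constraints. In an idealized autoencoder with enough latent dimensions, this shows that minimizing the rate forces the embedding to reproduce a planted hierarchy, and that the optimal embedding is obtained by rescaling. Our results concern global optima with exact reconstruction and unrestricted code distributions. They do not cover Gaussian encoders or the training of a particular network. Other open directions include latent dimension below $k-1$, non-Euclidean distance constraints, and uniqueness for affinely dependent configurations.

\appendix

\section{Proof of the Theorems}
\label{app:proofs}

We begin with two classical results.

\begin{Lemma}[Pr\'ekopa--Leindler~\cite{Prekopa}]\label{lem:PL}
Let $t_i$ be weights. If nonnegative Borel functions on $\R^N$ satisfy $F(\sum_i t_ix_i)\ge\prod_iF_i(x_i)^{t_i}$ for all $x_i$, then $\int F\ge\prod_i(\int F_i)^{t_i}$. In particular, marginals of log-concave functions are log-concave.
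\end{Lemma}

\begin{Lemma}[Kantorovich--Rubinstein~\cite{Villani}]\label{lem:KR}
Let $\nu,\nu'$ be finite measures on $\R^N$ with equal mass and finite first moments. If $g$ maximizes $\int g\,d(\nu-\nu')$ among $1$-Lipschitz functions, then $\nu$ and $\nu'$ have a coupling under which $g(x)-g(x')=|x-x'|$ almost everywhere.
\end{Lemma}

Following~\cite{Maurey}, apply Lemma~\ref{lem:PL} to $F_i=1_{A_i}\gamma$, using the identity
$\sum_it_i|x_i|^2=|\sum_it_ix_i|^2+\sum_{i<j}t_it_j|x_i-x_j|^2$. For every $v$-separated family and all weights $t$, this gives the crude bound
\begin{equation}\label{eq:maurey}
\sum_i t_i\log\frac1{\gamma(A_i)}\ \ge\ \frac12\sum_{i<j}t_it_jD_{ij}^2 .
\end{equation}

\subsection{The rescaled cells}

\begin{Lemma}[Basic properties]\label{lem:basic}
The minimum in~\eqref{eq:E} is attained, precisely at the fitted offsets, and for these $\sH(w,\gamma(M(b)))=\cE(w,v)$. The function $\cE$ is continuous and depends on $v$ only through its distances. With $s^2=\sum_iw_i|v_i|^2$,
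\begin{equation}\label{eq:crude}
0\le\cE(w,v)\le s^2/2+2\sqrt k\,s .
\end{equation}
\end{Lemma}

\begin{proof}
The function $\Lambda$ is concave by Lemma~\ref{lem:PL}. Ties in $\phi_b$ have measure zero, so $\partial_i\Lambda=\rho_b(C_i)$. Also,
\begin{equation}\label{eq:coercive}
\Lambda(b+t\one)=\Lambda(b)+t,\qquad \Lambda(b)\le\min_i\big(b_i+|v_i|^2/2\big).
\end{equation}
Hence $\ip wb-\Lambda(b)$ is coercive modulo $\one$, locally uniformly in $(w,v)$. This gives the existence and characterization of minimizers, and the continuity of $\cE$. Integrating~\eqref{eq:density} gives $\sH(w,\gamma(M(b)))=\cE$. This is nonnegative because $\sum_i\gamma(M_i)\le1$.

The function $\Lambda$ depends on $v$ only through its Gram matrix. Replacing $v_i$ by $v_i+c$ and $b_i$ by $b_i-\ip c{v_i}$ adds $|c|^2/2$ to $\Lambda$ and leaves~\eqref{eq:E} unchanged. So only the distances matter.

For the upper bound, take $b_i=|v_i|/\sqrt{w_i}$. Jensen's inequality and $(x-t)_+\le x^2/(4t)$ give $-\Lambda(b)\le\int\phi_b\,d\gamma\le\frac14\sum_i\sqrt{w_i}|v_i|$. Finally, $\ip wb=\sum_i\sqrt{w_i}|v_i|\le\sqrt k\,s$.
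\end{proof}

To differentiate $\cE$, place $v$ in $\R^{k-1}$ with $\sum_iv_i=0$. Let $V$ have rows $v_i$, and let $K=VV^\top$. We regard $K$, and the matrices $W$ and $L[a]$ below, as operators on $\one^\perp\subset\R^k$. Inverses and determinants are taken on this space. Affinely independent configurations correspond to the open cone $K\succ0$, and $D_{ij}^2=(e_i-e_j)^\top K(e_i-e_j)$. Define
\[
n_{ij}:=\frac{v_i-v_j}{D_{ij}},\qquad W:=\diag(w)-ww^\top,\qquad
L[a]:=\sum_{i<j}\frac{a_{ij}}{D_{ij}}(e_i-e_j)(e_i-e_j)^\top
\]
for symmetric arrays $a$. Then $W\succeq(\min_iw_i)I$, and
\begin{equation}\label{eq:laplacian}
\tr(KL[a])=\sum_{i<j}a_{ij}D_{ij},\qquad
\tfrac12\tr(L[a]\,dK)=\sum_{i<j}a_{ij}\,dD_{ij},\qquad
(L[a]V)_i=\sum_{j\ne i}a_{ij}n_{ij}.
\end{equation}
When $K\succ0$, every two cells share a facet. For fitted $b$, let $\alpha_{ij}>0$ be the surface integral of $\rho_b$ over $C_i\cap C_j$, and put $L_0:=L[\alpha]$.

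\begin{Lemma}[Derivatives]\label{lem:deriv}
For $K\succ0$, we have $L_0\succ W$. The function $\cE$ is smooth in $(w,K)$, with
\[
\partial\cE/\partial D_{ij}=\alpha_{ij},\qquad \nabla_w^2\cE=-(L_0-W)^{-1}.
\]
\end{Lemma}

\begin{proof}
For $b\in\one^\perp$ we have $e^{\Lambda(b)}=\E\exp\min_i(b_i-X_i)$, where $X\sim\mathcal N(0,K)$ on $\one^\perp$. This Gaussian convolution is smooth in $(b,K)$, and it satisfies the heat equation $\nabla_Ke^\Lambda=\frac12\nabla_b^2e^\Lambda$.

Raising $b_j$ moves the facet $C_i\cap C_j$ out of $C_i$ at speed $1/D_{ij}$. At fitted $b$, this gives $\partial_i\partial_je^\Lambda=e^\Lambda\alpha_{ij}/D_{ij}$ for $i\ne j$. By~\eqref{eq:coercive}, the $i$-th row of the Hessian sums to $e^\Lambda w_i$. Therefore
\[
\nabla_b^2e^\Lambda=e^\Lambda(\diag(w)-L_0),\qquad \nabla_b^2\Lambda=W-L_0 .
\]

We claim that $\nabla_b^2\Lambda\prec0$. Every direction in $\one^\perp$ is a multiple of $Ve$ for a unit vector $e$. Since $\phi_{b+tVe}(y)=\phi_b(y-te)$, the second derivative of $\Lambda$ along $Ve$ is $\operatorname{Var}(T)-1$, where $T=\ip Ye$ and $Y\sim\rho_b$. By Lemma~\ref{lem:PL}, $T$ has density $e^{-t^2/2-U(t)}$ with $U$ finite and convex. The function $U$ is not affine, because $U(t)\ge\max_it\ip e{v_i}-\text{const}$ and the slopes $\ip e{v_i}$ are not all equal. Integration by parts gives
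\[
1=\operatorname{Var}(T)+\operatorname{Cov}(T,U'(T))>\operatorname{Var}(T),
\]
which proves the claim.

By the implicit function theorem, the fitted $b\in\one^\perp$ is smooth in $(w,K)$, with $db=-(L_0-W)^{-1}dw$ at fixed $K$. Differentiating~\eqref{eq:E} now gives the Hessian in $w$. It also gives $\nabla_K\cE=\frac12\diag(w)-\frac12(\diag(w)-L_0)=\frac12L_0$, and~\eqref{eq:laplacian} completes the proof.
\end{proof}

\begin{Lemma}[Second-order condition]\label{lem:second}
Fix $K\succ0$ and $0<\vartheta\le1$. Let $p_i(\xi)$ be smooth positive functions near $0\in\R^m$, and suppose that
\[
(\xi,w')\mapsto\vartheta\,\cE(w',v)-\sH(w',p(\xi))
\]
has a local maximum at $(0,w)$. Put $\lambda_i=w_i/p_i(0)$, and let $Z$ have rows $\lambda_i\nabla p_i(0)$. Then the columns of $Z$ lie in $\one^\perp$, and
\[
\sum_i\lambda_i\Delta p_i(0)\le\tr(Z^\top L_0^{-1}Z).
\]
\end{Lemma}

\begin{proof}
Let $z$ be the $r$-th column of $Z$. Stationarity in $\xi_r$ gives $z\in\one^\perp$. For $\dot w\in\one^\perp$, the second derivative in direction $(e_r,\dot w)$ is nonpositive. By Lemma~\ref{lem:deriv}, this reads
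\[
\sum_i\lambda_i\partial_r^2p_i(0)\le\sum_i\frac{(z_i-\dot w_i)^2}{w_i}+\vartheta\,\dot w^\top(L_0-W)^{-1}\dot w .
\]
Take $y=L_0^{-1}z$ and $\dot w=(L_0-W)y$, so that $z-\dot w=Wy$. The right side becomes $y^\top Wy+\vartheta\,y^\top(L_0-W)y$, which is at most $z^\top L_0^{-1}z$. Now sum over $r$.
\end{proof}

\subsection{Counterexamples cannot degenerate}

\begin{Lemma}[Compactness]\label{lem:compact}
Assume that~\eqref{eq:main} holds for fewer than $k$ sets, and fix $\vartheta\in(0,1)$ and $c>0$. There is $\kappa>0$ such that whenever a $v$-separated family of $k$ sets satisfies $\vartheta\cE(w,v)-\sH(w,\gamma(A))\ge c$, we have $w_i\ge\kappa$ and $\kappa\le D_{ij}\le1/\kappa$ for all $i\neq j$.
\end{Lemma}

\begin{proof}
Otherwise, take a sequence of such triples $(A,w,v)$ for which the conclusion fails with $\kappa\to0$. We suppress the sequence index. Place $v$ in $\R^{k-1}$ with $\sum_iw_iv_i=0$, and write $p=\gamma(A)$ and $s^2=\sum_iw_i|v_i|^2$.

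By~\eqref{eq:maurey}, $\sH\ge s^2/2-\log k$. Together with~\eqref{eq:crude} and $\vartheta<1$, this shows that $s$ and $\sH$ are bounded. Pass to a subsequence with $w\to\bar w$, and let $J=\{i:\bar w_i>0\}$. We may assume that $v_i\to\bar v_i$ for $i\in J$, and that $w_j|v_j|^2\to r_j$ for $j\notin J$. Put $r=\sum_{j\notin J}r_j$. For $i\in J$, the measures $p_i$ are bounded away from zero.

Merge the indices in $J$ that have the same limit point, adding their weights. This gives weights $w^*$ and a configuration $v^*$. It has fewer than $k$ points, since otherwise the conclusion would hold along the sequence with a fixed $\kappa$. We will show that
\begin{equation}\label{eq:limits}
\limsup\cE(w,v)\ \le\ \cE(w^*,v^*)+r/2\ \le\ \liminf\sH(w,p).
\end{equation}
As $\cE\ge0$, this contradicts $\vartheta\cE-\sH\ge c$.

For the first inequality, let $b^*$ be fitted to $w^*$ for $v^*$. For $i\in J$, let $b_i$ be the corresponding entry of $b^*$. For $j\notin J$, let $b_j=w_j^{-1/4}(1+|v_j|)$. Then $w_jb_j\to0$, and $\ip y{v_j}-b_j\to-\infty$ for each $y$. Thus $\ip wb\to\ip{w^*}{b^*}$ and $\phi_b\to\phi_{b^*}$ pointwise. Fatou's lemma and~\eqref{eq:E} give the inequality.

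For the second, take unions of the sets with merged indices. For any $\epsilon\in(0,1)$, these unions are eventually $(1-\epsilon)v^*$-separated. The log-sum inequality, the hypothesis for fewer sets, and the continuity of $\cE$ give
\[
\liminf\sum_{i\in J}w_i\log(w_i/p_i)\ge\cE(w^*,v^*).
\]
Next, fix $i\in J$ and $j\notin J$. Applying~\eqref{eq:maurey} to $A_i,A_j$ with weights $1-t,t$ gives
\[
\log(1/p_j)\ge(1-t)D_{ij}^2/2-O(1/t).
\]
We have $w_j\to0$ and $w_jD_{ij}^2\to r_j$. Taking the limit and then letting $t\to0$ shows that $\liminf w_j\log(w_j/p_j)\ge r_j/2$. This proves~\eqref{eq:limits}.
\end{proof}

\subsection{A smoothed problem}

Let $\mathcal G$ be the convex set of families $g=(g_{ij})_{i\ne j}$ of $1$-Lipschitz functions on $\R^N$ with $g_{ji}=-g_{ij}$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[0,\infty)$, and has $\chi'>0$ in between. For $\delta>0$, define
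\[
h_i\big((t_j)_{j\ne i}\big):=\prod_{j\ne i}\chi\Big(\frac{t_j-D_{ij}/2}{\delta}\Big),\qquad
p_i(g):=\int h_i\big((g_{ij}(x))_{j\ne i}\big)\,d\gamma(x).
\]
From now on, $h_i$ and its partial derivatives $\partial_jh_i$ and $\partial_{jl}h_i$ are evaluated at $t_j=g_{ij}(x)$ and viewed as functions of $x$. If $h_i(x)>0$ and $h_j(x')>0$, then
\begin{equation}\label{eq:softsep}
|x-x'|\ge g_{ij}(x)+g_{ji}(x')>D_{ij}-2\delta .
\end{equation}
The next lemma is the geometric core of the proof.

\begin{Lemma}[Moving the faces]\label{lem:corner}
Let $K$ range over a compact subset of $\{K\succ0\}$, and fix $N$ and $p_*>0$. There are $C,\delta_0>0$ such that the following holds for $\delta<\delta_0$ and all weights $w$. Suppose that $g$ maximizes $\sum_iw_i\log p_i(g)$ over $\mathcal G$, and that $p_i(g)\ge p_*$ for all $i$. Put $\lambda_i=w_i/p_i(g)$ and $a_{ij}=\lambda_i\int\partial_jh_i\,d\gamma$. Then $a_{ij}=a_{ji}\ge0$, and
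\[
\sum_i\lambda_i\sum_{j,l\ne i}\ip{n_{ij}}{n_{il}}\int\partial_{jl}h_i\,d\gamma\ \ge\ \sum_{i<j}a_{ij}(D_{ij}-2\delta)-C\delta .
\]
\end{Lemma}

\begin{proof}
Throughout, $C$ denotes constants that depend only on $N$, $k$, $p_*$, $\chi$, and the compact set. Since $\mathcal G$ is convex, optimality gives
\begin{equation}\label{eq:first}
\sum_i\lambda_i\sum_{j\ne i}\int(g'_{ij}-g_{ij})\,\partial_jh_i\,d\gamma\le0\qquad\text{for all }g'\in\mathcal G .
\end{equation}
Adding a constant of either sign to $g_{ij}$, and subtracting it from $g_{ji}$, shows that $a_{ij}=a_{ji}$. Let $S_{ij}$ be the open set $\{\partial_jh_i>0\}$. On $S_{ij}$ we have $h_i>0$ and
\begin{equation}\label{eq:layer}
D_{ij}/2-\delta<g_{ij}<D_{ij}/2 .
\end{equation}
The function $\partial_{jl}h_i$ vanishes outside $S_{ij}\cap S_{il}$, also when $j=l$.

\emph{Step 1: smoothing.} Let $P_t\psi(x)=\int\psi(e^{-t}x+\sqrt{1-e^{-2t}}\,y)\,d\gamma(y)$. If $\psi$ is $1$-Lipschitz, so is $e^tP_t\psi$. For Lipschitz $\varphi$ and $\psi$, Gaussian integration by parts gives
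\[
\lim_{t\downarrow0}\frac1t\int\varphi\,(e^tP_t\psi-\psi)\,d\gamma=\int\varphi\psi\,d\gamma-\int\ip{\nabla\varphi}{\nabla\psi}\,d\gamma .
\]
Use $g'=e^tP_tg$ in~\eqref{eq:first}. By the chain rule and~\eqref{eq:layer},
\begin{equation}\label{eq:OU}
\sum_i\lambda_i\sum_{j,l\ne i}\int\ip{\nabla g_{ij}}{\nabla g_{il}}\,\partial_{jl}h_i\,d\gamma
\ \ge\ \sum_i\lambda_i\sum_{j\ne i}\int g_{ij}\,\partial_jh_i\,d\gamma
\ \ge\ \sum_{i<j}a_{ij}(D_{ij}-2\delta).
\end{equation}
It remains to replace $\ip{\nabla g_{ij}}{\nabla g_{il}}$ by $\ip{n_{ij}}{n_{il}}$ at a cost of at most $C\delta$.

\emph{Step 2: partners.} Apply~\eqref{eq:first} with only the pair $\{i,j\}$ varying. Lemma~\ref{lem:KR} then applies to $g_{ij}$ and the measures $\lambda_i\partial_jh_i\,\gamma$ and $\lambda_j\partial_ih_j\,\gamma$. Hence almost every $x\in S_{ij}$ has a \emph{partner} $x_j\in S_{ji}$ with
\[
r_j:=|x-x_j|=g_{ij}(x)-g_{ij}(x_j)\in(D_{ij}-2\delta,\,D_{ij}).
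\]
The function $g_{ij}$ increases at unit speed along the segment from $x_j$ to $x$. If it is differentiable at $x$, then $\nabla g_{ij}(x)=(x-x_j)/r_j$. We discard the null set of points $x$ at which differentiability or the existence of a partner fails. In particular, $|\nabla g_{ij}|=1$ on $S_{ij}$, so the replacement does not change the terms with $j=l$.

\emph{Step 3: angles.} Let $j\ne l$ and $x\in S_{ij}\cap S_{il}$. By~\eqref{eq:softsep}, its two partners satisfy $|x_j-x_l|>D_{jl}-2\delta$. The law of cosines gives
\begin{equation}\label{eq:angle}
\ip{\nabla g_{ij}}{\nabla g_{il}}=\frac{r_j^2+r_l^2-|x_j-x_l|^2}{2r_jr_l}
\le\frac{D_{ij}^2+D_{il}^2-D_{jl}^2}{2D_{ij}D_{il}}+C\delta=\ip{n_{ij}}{n_{il}}+C\delta .
\end{equation}
Since $j\ne l$, we have $0\le\partial_{jl}h_i\le C\delta^{-2}$. The replacement can therefore decrease the integrand only on
\[
B:=\{x\in S_{ij}\cap S_{il}:\ip{\nabla g_{ij}}{\nabla g_{il}}>\ip{n_{ij}}{n_{il}}\},
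\]
and it costs at most $C\delta^{-1}\gamma(B)$. So it suffices to prove that $\gamma(B)\le C\delta^2$.

\emph{Step 4: the measure of $B$.} No three of the $v_i$ are collinear. By compactness and~\eqref{eq:angle}, there is $\sigma>0$ such that $|\ip{\nabla g_{ij}}{\nabla g_{il}}|\le1-\sigma$ on $B$, for small $\delta$. In particular, $B$ is empty if $N=1$.

Let $\eta>0$ be a small constant, chosen below. Split $B$ into boundedly many parts so that, on each, the two gradients are within $\eta$ of fixed unit vectors $e,e'$ with $|\ip e{e'}|\le1-\sigma$. Tile $\R^N$ by cubes of diameter $\eta$. Let $x,x'$ lie in the same part and the same cube, and put $z=x'-x$. Using the partner of $x$,
\[
g_{ij}(x')\le g_{ij}(x_j)+|x'-x_j|\le g_{ij}(x)+\ip{\nabla g_{ij}(x)}{z}+\frac{|z|^2}{2r_j}.
\]
The same holds with $x$ and $x'$ exchanged, and $|g_{ij}(x)-g_{ij}(x')|<\delta$ by~\eqref{eq:layer}. Arguing likewise for $g_{il}$, we obtain
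\[
|\ip ez|,\ |\ip{e'}z|\ \le\ \delta+C_1\eta|z|,
\]
where $C_1$ does not depend on $\eta$. If $z\in\operatorname{span}(e,e')$, then $\ip ez^2+\ip{e'}z^2\ge\sigma|z|^2$. Choosing $\eta=\sqrt\sigma/(4C_1)$ forces $|z|\le C\delta$.

Thus, within one part and one cube, every planar section parallel to $\operatorname{span}(e,e')$ has area at most $C\delta^2$. By Fubini's theorem, $B$ has volume at most $C\delta^2$ in each cube. The maxima of the Gaussian density over the cubes are summable, so $\gamma(B)\le C\delta^2$.
\end{proof}

\subsection{The main theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}: the inequality]
We use induction on $k$. For $k=1$ we have $\cE=0$, and the claim is trivial. Suppose that $(A,w,v)$ violates~\eqref{eq:main} in $\R^N$, with $k\ge2$ minimal. For small $\epsilon>0$, the points $((1-\epsilon)v_i,\epsilon e_i)$ are affinely independent and have smaller distances than $v$. By continuity, we may therefore assume that $K\succ0$. Choose $\vartheta\in(0,1)$ and $c>0$ with $\vartheta\cE-\sH\ge4c$, and take $\kappa$ from Lemma~\ref{lem:compact}.

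\emph{A worst counterexample.} Let $\mathcal K$ be the compact set of pairs $(w,K)$ with $K\succeq0$, $w_i\ge\kappa/2$, and $\kappa/2\le D_{ij}\le2/\kappa$. On $\mathcal G\times\mathcal K$, define
\[
\Psi_0:=\vartheta\,\cE(w,v)-\sH(w,p(g)),\qquad \Psi:=\Psi_0+\beta\log\det K .
\]
Note that $p(g)$ depends on $K$ through the $D_{ij}$. For our counterexample, the choice $g_{ij}=D_{ij}/2-\operatorname{dist}(\cdot,A_i)$ for $i<j$ gives $h_i=1$ on $A_i$ for every $i$. Hence $\Psi_0\ge4c$ at this point, for every $\delta$. Fix $\beta>0$, independent of $\delta$, so small that $\Psi\ge3c$ at this point, that $\beta\log\det K\le c$ on $\mathcal K$, and that
\begin{equation}\label{eq:beta}
4\beta/\kappa^3\le(1-\vartheta)/2 .
\end{equation}

Consider the set $\{\Psi\ge3c\}$ for small $\delta$. On it, $\Psi_0\ge2c$. Since $\cE$ is bounded on $\mathcal K$ and $\sH\ge-\log k$, both $\det K$ and the $p_i(g)$ are bounded away from zero, uniformly in $\delta$. Each $g_{ij}$ is then positive on one set and negative on another, both of measure bounded away from zero. It therefore vanishes somewhere in a fixed ball. By the Arzel\`a--Ascoli theorem and dominated convergence, $\Psi$ attains its maximum. From now on, $(g,w,K)$ denotes a maximizer.

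By~\eqref{eq:softsep}, the sets $\{h_i>0\}$ are $(1-4\delta/\kappa)v$-separated, and their measures are at least $p_i(g)$. For small $\delta$, uniform continuity of $\cE$ shows that they satisfy the hypothesis of Lemma~\ref{lem:compact} for this configuration. Hence $w_i\ge\kappa$ and $\kappa\le D_{ij}<2/\kappa$. So $(w,K)$ is an interior point of $\mathcal K$.

\emph{Varying the configuration.} Lemma~\ref{lem:corner} applies to $g$, with $C$ independent of $\delta$. Let $L=L[a]$. At fixed $g$, the derivative of $\sH(w,p(g))$ in $D_{ij}$ is $(a_{ij}+a_{ji})/2=a_{ij}$. By Lemma~\ref{lem:deriv} and~\eqref{eq:laplacian}, stationarity in $K$ gives
\begin{equation}\label{eq:stationary}
L=\vartheta L_0+2\beta K^{-1}.
\end{equation}
In particular, $T:=\tr(KL)=\sum_{i<j}a_{ij}D_{ij}$ is at least $2\beta$.

\emph{Moving the faces.} For $\xi\in\R^{k-1}$, the family $(g_{ij}+\ip{n_{ij}}\xi)$ belongs to $\mathcal G$. Apply Lemma~\ref{lem:second} to the resulting functions $p_i(\xi)$. By~\eqref{eq:laplacian}, we have $Z=LV$. Moreover, $\sum_i\lambda_i\Delta p_i(0)$ is the left side of the inequality in Lemma~\ref{lem:corner}. The two lemmas and~\eqref{eq:stationary} give
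\[
(1-2\delta/\kappa)T-C\delta\ \le\ \tr(KLL_0^{-1}L)\ =\ \vartheta T+2\beta\tr(LL_0^{-1}).
\]
Since $L\succeq0$ and $L_0\succ W\succeq\kappa I$,
\[
\tr(LL_0^{-1})\le\frac{\tr L}{\kappa}=\frac2\kappa\sum_{i<j}\frac{a_{ij}}{D_{ij}}\le\frac{2T}{\kappa^3}.
\]
With~\eqref{eq:beta}, we conclude that $\big(\frac{1-\vartheta}2-\frac{2\delta}\kappa\big)T\le C\delta$. This contradicts $T\ge2\beta$ once $\delta$ is small enough.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}: the cases of equality]
The rescaled cells attain equality by Lemma~\ref{lem:basic}. Conversely, suppose that $k\ge2$, that $K\succ0$, and that $A$ attains equality. Put $\lambda_i=w_i/\gamma(A_i)$, and let $Z$ have rows $z_i=\lambda_i\int_{A_i}x\,d\gamma$. We apply~\eqref{eq:main} to perturbations of $A$.

\emph{Finding a copy of $v$.} Let $F_i$ be smooth bounded vector fields with bounded derivatives, and put $\omega_{ij}=\sup_{x,x'}|F_i(x)-F_j(x')|$. The sets $(\mathrm{id}+\epsilon F_i)(A_i)$ are at distances at least $D_{ij}-\epsilon\omega_{ij}$. For small $\epsilon>0$, these numbers are the distances of a configuration, because the cone $K\succ0$ is open. Differentiating~\eqref{eq:main} at $\epsilon=0$ gives
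\begin{equation}\label{eq:fields}
\sum_i\lambda_i\int_{A_i}\operatorname{div}(\gamma F_i)\,dx\le\sum_{i<j}\alpha_{ij}\omega_{ij}.
\end{equation}
Let $u_i\in\R^N$ be the rows of $L_0^{-1}Z$, and define
\[
Q:=\tr(Z^\top L_0^{-1}Z)=\sum_i\ip{z_i}{u_i}=\sum_{i<j}\frac{\alpha_{ij}}{D_{ij}}|u_i-u_j|^2,\qquad T_0:=\sum_{i<j}\alpha_{ij}D_{ij}.
\]
Taking $F_i=-u_i$ in~\eqref{eq:fields} gives $Q\le\sum_{i<j}\alpha_{ij}|u_i-u_j|$.

The dilated sets $tA_i$ are $tv$-separated. Differentiating~\eqref{eq:main} at $t=1$ gives
\[
\sum_i\lambda_i\int_{A_i}(|x|^2-N)\,d\gamma=T_0 .
\]
The left side is $\sum_i\lambda_i\Delta p_i(0)$ for $p_i(\xi)=\gamma(A_i-\xi)$. By~\eqref{eq:main}, Lemma~\ref{lem:second} applies to these functions with $\vartheta=1$. It shows that the columns of $Z$ lie in $\one^\perp$, as needed to define $u$, and that $T_0\le Q$. Therefore
\[
\sum_{i<j}\frac{\alpha_{ij}}{D_{ij}}\big(|u_i-u_j|-D_{ij}\big)^2=Q-2\sum_{i<j}\alpha_{ij}|u_i-u_j|+T_0\le0 .
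\]
All $\alpha_{ij}$ are positive. Hence $u$ is a copy of $v$, and $Q=T_0$.

\emph{The sets are cones.} Let $O_i=\{\zeta:\ip\zeta{u_i-u_j}\ge0\text{ for all }j\}$. Fix $i$, a vector $\zeta\in O_i$, and a smooth compactly supported $\psi\ge0$. Use $F_i=-u_i+t\psi\zeta$ with $t>0$, and $F_j=-u_j$ for $j\ne i$. Then $\omega_{ij}\le D_{ij}+O(t^2)$, and~\eqref{eq:fields} is an equality at $t=0$. Thus $\int_{A_i}\partial_\zeta(\psi\gamma)\,dx\le0$, which means that $\partial_\zeta1_{A_i}\ge0$ as a distribution. So the support $A_i'$ of the measure $1_{A_i}dx$ satisfies $A_i'+O_i\subseteq A_i'$. These supports are $v$-separated, and $A_i'$ contains almost all of $A_i$.

Affine independence gives
\begin{equation}\label{eq:halfspace}
O_i-O_j=\{\zeta:\ip\zeta{u_i-u_j}\ge0\}.
\end{equation}
For the nontrivial inclusion, given $\zeta$ in this half-space, choose $\zeta'$ so that $\ip{\zeta'}{u_i}=\ip{\zeta'}{u_j}$ far exceeds every other $\ip{\zeta'}{u_l}$. Then $\zeta'\in O_j$ and $\zeta+\zeta'\in O_i$.

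By~\eqref{eq:halfspace} and separation, $\ip{x-x'}{u_i-u_j}\ge D_{ij}^2$ for all $x\in A_i'$ and $x'\in A_j'$. Hence the larger sets
\[
A_i'':=\Big\{x:\ip x{u_i-u_j}\ge\inf_{y\in A_i'}\ip y{u_i-u_j}\text{ for all }j\ne i\Big\}
\]
are still $v$-separated. By~\eqref{eq:main}, they agree with the $A_i$ up to null sets. By affine independence, $A_i''$ is a translate of $O_i$.

\emph{Locating the cones.} Let $M_i$ be the rescaled cells of $u$ with offsets fitted to $w$. They are also translates of $O_i$. The divergence theorem and~\eqref{eq:density} give
\[
\frac{w_i}{\gamma(M_i)}\int_{M_i}x\,d\gamma=\sum_{j\ne i}\alpha_{ij}\frac{u_i-u_j}{D_{ij}}=z_i .
\]
So $\gamma$ has the same conditional mean on $M_i$ as on $A_i''$. The function $G(y)=\log\gamma(y+O_i)$ is concave by Lemma~\ref{lem:PL}, and it is real analytic. Its gradient is minus the conditional mean on $y+O_i$. Thus $G$ has equal gradients at the two translation vectors. It is affine on the segment between them, and hence on the whole line through them. Since $G\le0$, it is constant on that line. But $G$ is unbounded below on any line that is not orthogonal to all the $u_i-u_j$. The two translation vectors therefore differ by a vector that preserves $O_i$, and $A_i''=M_i$.
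\end{proof}

\subsection{Consequences}

\begin{proof}[\bf Proof of Corollary~\ref{cor:sets}]
By~\eqref{eq:coercive}, the function $\Lambda(b)-\log\sum_i\gamma(A_i)e^{b_i+|v_i|^2/2}$ attains its maximum. At a maximizer, $w_i:=\rho_b(C_i)$ is proportional to $\gamma(A_i)e^{b_i+|v_i|^2/2}$. By~\eqref{eq:density}, $\gamma(M_i(b))=t\gamma(A_i)$ for some $t$ independent of $i$. The offsets $b$ are fitted to $w$, so $\log t=\sH(w,\gamma(A))-\cE(w,v)\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:embed}]
The sets $A_i=f^{-1}(v_i)$ are closed and $v$-separated, so the sets $A_i-\mu_i$ are $(1-\tau)v$-separated. Since $q_i(A_i)=1$,
\[
D_{\mathrm{KL}}\big(q_i\,\|\,\mathcal N(\mu_i,I)\big)\ge-\log\gamma(A_i-\mu_i).
\]
When the left side is finite, equality holds exactly if $q_i$ is $\mathcal N(\mu_i,I)$ conditioned on $A_i$. Theorem~\ref{thm:main} gives the lower bound on $R$.

In the stated construction, the $C_i$ are also cells of $u$, so the sets $u_i+C_i$ are $v$-separated. The map sending $u_i+C_i$ to $v_i$ is therefore $1$-Lipschitz. By Kirszbraun's theorem~\cite{Kirszbraun}, it extends to a $1$-Lipschitz decoder on $\R^N$. By~\eqref{eq:density} for $(1-\tau)u$, the law $q_i$ is $\mathcal N(\tau u_i,I)$ conditioned on $u_i+C_i$. Lemma~\ref{lem:basic} shows that the bound is attained.

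Now suppose that $v$ is affinely independent and that an embedding attains the bound. By Theorem~\ref{thm:main}, there is a copy $u$ of $v$ such that $A_i=\mu_i+(1-\tau)u_i+C_i$ up to a null set, and $q_i$ is the conditioned Gaussian. Being closed, $A_i$ contains this whole polyhedron. The cells $C_i$ are a common translate of the cones $O_i$. By~\eqref{eq:halfspace}, separation of $A_i$ and $A_j$ then requires
\[
\ip{\mu_i-\mu_j}{u_i-u_j}+(1-\tau)D_{ij}^2\ge D_{ij}^2 .
\]
Together with $|\mu_i-\mu_j|\le\tau D_{ij}$, this forces $\mu_i-\mu_j=\tau(u_i-u_j)$. After a translation, $\mu_i=\tau u_i$ for all $i$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:tree}]
The configuration is affinely independent and has a copy in $\R^N$, so Theorem~\ref{thm:embed} describes all minimizers. The cells $C_i$ have a common point. Hence the $v$-separated supports $u_i+C_i$ are at distances exactly $D_{ij}$, and the means are at distances $\tau D_{ij}$.

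After the translation, sample points from clusters $i$ and $j$ are at distance $s\tau D_{ij}+O(1)$, where $D_{ii}=0$. Let $S$ be the set of sample points below a node of the tree. For large $s$, every distance within $S$ is smaller than every distance from $S$ to its complement. Each of the three linkages lies between the smallest and largest distance between the two groups. So none of them merges a proper part of $S$ with a point outside $S$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:precision}]
The preimages of the modes are $v$-separated for $v_i=De_i/\sqrt2$. For uniform weights, $\sH$ is minus the logarithm of the precision. By symmetry, $b=0$ is fitted, so $e^{-\cE}$ equals~\eqref{eq:precision}. Theorem~\ref{thm:main} gives the bound. To attain it, map the rescaled cells of a copy of $v$ to the modes and extend by Kirszbraun's theorem. This generator is balanced: it gives each mode at least the common measure of the cells, and by~\eqref{eq:main} it can give no mode more.
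\end{proof}

\end{document}
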